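\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\usepackage{indentfirst}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{problem}[Theorem]{Problem}
\newtheorem{remark}[Theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks
\begin{document}
\title{Linear-quadratic extended mean field games with control-dependent common noises: uniqueness past the breakdown of the master equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hua and Luo solved a class of linear-quadratic extended mean field games with common noises under three sign conditions. We study how much of their theory survives when two of the three are imposed only at large scales. For their conditional mean field forward-backward SDE, with a scalar backward component and random Lipschitz coefficients, we keep the assumptions on the linear part and prove existence and uniqueness on every horizon under the following conditions. The averaged drift and common volatility satisfy $0\le-\partial_y\bar b\le K|\partial_y\bar\sigma|^2$, and the averaged driver and terminal function are nondecreasing in the state up to a sublinear error. The volatility may vanish. The dependence on the mean state is log-Lipschitz, and this is optimal. In a game with smooth deterministic data, whose common volatility is $\gamma\neq0$ times the mean control, the decoupling field behaves like $2\gamma^{-2}\nu\log|\nu|$ beyond an explicit horizon. The equilibrium is then unique, but the reduced master equation has no classical solution. Examples with random coefficients show that uniqueness fails if the exponent $2$ is lowered, if $\partial_y\bar b$ may change sign, or if the backward component is two-dimensional. Existence can fail if the error is linear.
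\end{abstract}

\textbf{MSC-classification}: 60H30, 60H10, 49N80.

\section{Introduction}

Mean field games (MFGs), introduced by Lasry and Lions \cite{LL} and by Huang, Caines and Malham\'e \cite{HCM}, describe equilibria of large populations of small players. We refer to \cite{CD} for the probabilistic theory. A game is called extended when the players interact through their controls as well as their states. Hua and Luo \cite{HL} studied linear-quadratic extended MFGs with common noises, in which the conditional means of the state and of the control enter the data nonlinearly.

In this paper, we ask how far the monotonicity conditions of \cite{HL} can be weakened. The analysis there rests on a conditional mean field forward-backward stochastic differential equation (FBSDE). The conditional means of its solution satisfy
\begin{equation}\label{avg}
\left\{\begin{aligned}
X_t&=x+\int_0^t\bar b(s,X_s,Y_s)\,ds+\int_0^t\bar\sigma(s,X_s,Y_s)\,dW^0_s,\\
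Y_t&=\bar h(X_T)+\int_t^T\bar f(s,X_s,Y_s)\,ds-\int_t^TZ_s\,dW^0_s,
\end{aligned}\right.
\end{equation}
where $W^0$ is the common noise, $X$ is scalar, and the coefficients are random and Lipschitz. For scalar $Y$, the conditions of \cite{HL} say, up to replacing $Y$ by $-Y$, that $\bar b$ is nonincreasing in $y$ and that $\bar f$ and $\bar h$ are nondecreasing in $x$. They yield a unique solution, a Lipschitz decoupling field and, for smooth deterministic data, a classical solution of the master equation.

There are three established ways to solve \eqref{avg} on a long horizon. The first uses deterministic coefficients and a non-degenerate volatility \cite{MPY,Del}. It underlies the restoration of uniqueness by common noise in the linear-quadratic games of Foguen Tchuendom \cite{FT} and of Li, Mou, Wu and Zhou \cite{LMWZ}; see \cite{Del2,DO} for infinite-dimensional noises. The second uses monotonicity inequalities \cite{PW}, and allows degenerate noises in MFGs \cite{ARY,BHTY}. The third bounds the derivative of the decoupling field through an equation of Riccati type \cite{Zh,MWZZ,FI,HRT,HL0}, and is the one used in \cite{HL}. Each of them produces a Lipschitz decoupling field.

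Our contributions are the following. First, suppose that $Y$ is scalar and that, in the sense of difference quotients,
\begin{equation}\label{key}
0\le-\partial_y\bar b\le K|\partial_y\bar\sigma|^2 .
\end{equation}
We prove that \eqref{avg} is uniquely solvable on every horizon if $\bar f$ and $\bar h$ are nondecreasing in $x$ up to a sublinear error (Theorem \ref{main}). Arbitrary bounded Lipschitz $\bar f$ and $\bar h$ qualify. The coefficients may be random and $\bar\sigma$ may vanish. The decoupling field is log-Lipschitz. This applies to games whose common volatility responds to the mean control (Theorem \ref{game}).

Second, we prove the matching lower bound (Theorem \ref{sharp}). In a game with smooth deterministic data and common volatility $\gamma$ times the mean control, the decoupling field is asymptotic to $2\gamma^{-2}\nu\log|\nu|$ at $\nu=0$ once the horizon exceeds an explicit value. Thus the existence and uniqueness theorem of \cite{HL} extends to this setting, while its Lipschitz estimate and its theorem on classical solutions do not.

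Third, we show that the hypotheses are sharp within the class of random coefficients admitted in \cite{HL} (Theorem \ref{counter}). Uniqueness fails if the exponent $2$ in \eqref{key} is replaced by any $p<2$, if \eqref{key} is replaced by $|\partial_y\bar b|\le K|\partial_y\bar\sigma|^2$, or if $Y$ has two components. Existence can fail if the error in the monotonicity of $\bar h$ grows linearly.

Apart from \cite{HL,HL0}, the closest result we know is due to Zhang \cite{Zh}. He also treats random, degenerate and non-monotone coefficients, and he also uses $\partial_y\sigma$ to dominate $\partial_yb$. His dominating term is $\partial_zb\,\partial_y\sigma$, so for coefficients that do not involve $Z$ his condition becomes $\partial_yb=0$. In our setting the Riccati equation does explode, and the volatility acts instead through the concavity of a modulus of continuity. Propagating a modulus by a two-point comparison is a known method for parabolic equations; see Andrews and Clutterbuck \cite{AC}. We also use the argument of Yamada and Watanabe \cite{YW}. The main new step is Lemma \ref{barrier}, a family of barriers that stays effective where the two forward components meet.

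The paper is organized as follows. Section 2 states the results for games and derives them from Section 3. Section 3 treats the conditional mean field FBSDE, the singularity of the master equation and the counterexamples.

\medskip
\textbf{Notations and Conventions.} Let $W$ and $W^0$ be $d$-dimensional Brownian motions and $\mathcal F_0$ a $\sigma$-field, all three independent. The filtration $\mathbb F$ is generated by all three, and $\mathbb F^0=(\mathcal F^0_t)$ by $W^0$. Both are augmented. We write $\E_t=\E[\,\cdot\,|\mathcal F^0_t]$, and $\bar X_t=\E_t[X_t]$ for a process $X$. The space $L^2$ consists of progressively measurable processes with $\E\int_0^T|\cdot|^2dt<\infty$, and $S^2$ of continuous adapted processes with $\E\sup_t|\cdot|^2<\infty$. Solutions of FBSDEs have $X,Y\in S^2$ and martingale integrands in $L^2$. Solutions of \eqref{avg} are $\mathbb F^0$-adapted. We set $0/0=0$, and $C$ denotes a constant that may change from line to line. Finally,
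\[
\omega(s):=s\log(e+1/s),\qquad \omega(0):=0 .
\]
This function is increasing and concave, $\omega(s)\ge s$, and $\int_0^1ds/\omega(s)=\infty$.

\section{Extended mean field games with control-dependent common noises}

\subsection{Formulation of the problem}

We consider the game of \cite[Problem 2.1]{HL}, but let the common volatility depend on the mean field. The general FBSDE of \cite[Section 3]{HL} already allows this dependence.

\begin{problem}\label{prob}
Let $\xi$ be $\mathcal F_0$-measurable and square integrable. For $\mathbb F^0$-adapted $(\mu,\nu)\in L^2\times S^2$ and a real-valued control $\alpha\in L^2$, let
\begin{align*}
dx_t&=\big[A_tx_t+B_t\alpha_t+f(t,\nu_t)+b(t,\mu_t)\big]dt+\sigma\,dW_t+\sigma_0(t,\nu_t,\mu_t)\,dW^0_t,\qquad x_0=\xi,\\
J(\alpha|\mu,\nu)&=\frac12\E\Big\{\int_0^T\big[Q_t(x_t+l(t,\nu_t))^2+R_t(\alpha_t+h(t,\mu_t))^2+2F_tx_t(\alpha_t+q(t,\mu_t))\big]dt\\
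&\qquad\qquad+G(x_T+g(\nu_T))^2\Big\}.
\end{align*}
Find an equilibrium, that is, $(\alpha,\mu,\nu)$ such that $\alpha$ minimizes $J(\cdot|\mu,\nu)$, $\mu=\bar\alpha$ and $\nu=\bar x$.
\end{problem}

\subsection{Solution of the problem}

We make the following assumptions, for some $\varepsilon_0>0$.
\begin{itemize}
\item[(B1)] $A,B,Q,R,F$ are deterministic, measurable and bounded, and $\sigma$ and $G\ge0$ are constant. Moreover $R_t\ge\varepsilon_0$, $|B_t|\ge\varepsilon_0$ and $Q_t-F_t^2R_t^{-1}\ge0$.
\item[(B2)] $f,b,l,h,q,\sigma_0$ are $\mathbb F^0$-progressively measurable and $g$ is $\mathcal F_T^0$-measurable. They are uniformly Lipschitz in the mean field variables and square integrable at the origin.
\item[(B3)] $h(t,\cdot)\in C^1$ and $|1+h'|\ge\varepsilon_0$.
\item[(C1)] $B_t(B_t+b')/(1+h')\ge0$ almost everywhere.
\item[(C2)] $|\sigma_0(t,\nu,\mu)-\sigma_0(t,\nu,\mu')|\ge\varepsilon_0|\mu-\mu'|$.
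\item[(C3)] $g$, $l$ and $F(q-h)$ are bounded.
\end{itemize}
Condition (C1) is the last of the three inequalities in \cite[(B4)(a)]{HL}. It holds automatically if $b=h=0$. We do not assume the other two. Condition (C2) allows $\sigma_0$ to vanish, as $\sigma_0=\gamma\mu$ does.

\begin{Theorem}\label{game}
Under (B1)--(B3) and (C1)--(C3), Problem \ref{prob} has a unique equilibrium for every $T$ and $\xi$. The equilibria for any two initial conditions, with adjoint processes $y^1,y^2$, satisfy
\begin{equation}\label{gameest}
|\bar y^1_t-\bar y^2_t|\le C\,\omega(|\nu^1_t-\nu^2_t|),\qquad t\in[0,T],
\end{equation}
where $C$ does not depend on the initial conditions.
\end{Theorem}

\begin{proof}
By (B1) the individual problem is convex, so the maximum principle is necessary and sufficient. The volatility does not involve the player's own state or control. Hence $\alpha$ is optimal if and only if $\alpha_t=-R_t^{-1}(B_ty_t+F_tx_t)-h(t,\mu_t)$, where
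\[
-dy_t=\big[A_ty_t+Q_t(x_t+l(t,\nu_t))+F_t(\alpha_t+q(t,\mu_t))\big]dt-z_tdW_t-z^0_tdW^0_t,\qquad y_T=G(x_T+g(\nu_T)).
\]
Let $\rho(t,\cdot)$ be the inverse of $\mu\mapsto\mu+h(t,\mu)$, and put $m(t,x,y)=\rho(t,-R_t^{-1}(B_ty+F_tx))$. The condition $\mu=\bar\alpha$ reads $\mu_t=m(t,\bar x_t,\bar y_t)$. So equilibria correspond to solutions of a system of the form \eqref{cmf} below, with $b_2=-B^2R^{-1}\le0$, $f_1=Q-F^2R^{-1}\ge0$ and $h_1=G\ge0$. Its averaged coefficients are
\begin{gather*}
\bar b=Ax+f(x)+Bm+b(m),\qquad \bar\sigma=\sigma_0(x,m),\qquad \bar h=G(x+g(x)),\\
\bar f=(A-BFR^{-1})y+(Q-F^2R^{-1})x+Ql(x)+F(q-h)(m).
\end{gather*}
The derivative $\partial_ym=-BR^{-1}/(1+h')$ is bounded and bounded away from zero. Thus (A1) and (A2) hold, and (C1), (C2), (C3) give (H1), (H2), (H3) respectively. Theorem \ref{main} applies.
\end{proof}

\subsection{Master equation for the extended MFGs}

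We now show that the logarithm in \eqref{gameest} is needed. Take $d=1$, $\gamma\ne0$ and
\begin{equation}\label{example}
dx_t=\alpha_t\,dt+\sigma\,dW_t+\gamma\mu_t\,dW^0_t,\qquad
J=\frac12\E\Big\{\int_0^T\alpha_t^2dt+(x_T+g(\nu_T))^2\Big\}.
\end{equation}
Here $g$ is deterministic, smooth and bounded, with bounded derivatives, $g(0)=0$ and $g'(0)<-1$. An example is $g=-2\tanh$. Put $T_*=-1/(1+g'(0))$. The solutions of the master equation in \cite{HL} have the form $U(t,x,\nu)=P_tx+\Phi(t,\nu)$. For such a solution, $u(t,\nu)=U(t,\nu,\nu)$ satisfies the reduced master equation
\begin{equation}\label{master}
\partial_tu-u\,\partial_\nu u+\frac{\gamma^2}{2}u^2\partial_{\nu\nu}u=0,\qquad u(T,\nu)=\nu+g(\nu).
\end{equation}

\begin{Theorem}\label{sharp}
Let $T>T_*$. The game \eqref{example} has a unique equilibrium for every $\xi$. The number $\E[y_0]$ is a function $u_0$ of $\nu=\E[\xi]$, and
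\[
\lim_{\nu\to0}\frac{u_0(\nu)}{\nu\log|\nu|}=\frac2{\gamma^2}.
\]
Equation \eqref{master} has no solution in $C^{1,2}([0,T]\times\R)$.
\end{Theorem}

\begin{proof}
The first claim is Theorem \ref{game}. The pair $(\nu,\mu)=(\bar x,-\bar y)$ solves \eqref{model} below with $H(x)=-x-g(x)$. Theorem \ref{profile} gives the limit as $\nu\downarrow0$ and, with $\chi=-u$, the last claim. For $\nu\uparrow0$, replace $(\nu,\mu)$ by $(-\nu,-\mu)$ and $H$ by $-H(-\,\cdot)$.
\end{proof}

\begin{remark}
For $T>T_*$, three choices of the common volatility in \eqref{example} give three different outcomes.
\begin{itemize}
\item With no common noise and $\E[\xi]=0$, there are at least three equilibria, given by the roots of $\nu_T=TH(\nu_T)$.
\item With a nonzero constant volatility, the equilibrium is unique and the master equation has a classical solution \cite{LMWZ}.
\item With volatility $\gamma\mu$, the equilibrium is unique and \eqref{master} has no classical solution. The leading term of the singularity depends on neither $g$ nor $T$.
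\end{itemize}
\end{remark}

\section{Solvability of conditional mean field FBSDEs and its limits}

\subsection{Conditional mean field FBSDEs}

We consider the system \cite[(3.1)]{HL} with scalar $X$ and $Y$:
\begin{equation}\label{cmf}
\left\{\begin{aligned}
dX_t&=\big[b_1X_t+b_2Y_t+b_0(t,\bar X_t,\bar Y_t)\big]dt+\sigma_tdW_t+\big[\sigma_1X_t+\sigma_2Y_t+\sigma_0(t,\bar X_t,\bar Y_t)\big]dW^0_t,\\
-dY_t&=\big[f_1X_t+f_2Y_t+f_0(t,\bar X_t,\bar Y_t)\big]dt-Z_tdW_t-Z^0_tdW^0_t,\\
X_0&=\xi,\qquad Y_T=h_1X_T+h_2(\bar X_T).
\end{aligned}\right.
\end{equation}
We keep the first two assumptions of \cite{HL}.
\begin{itemize}
\item[\textbf{(A1)}] $b_1,b_2,f_1,f_2,\sigma_1,\sigma_2$ are bounded measurable functions of $t$, $h_1$ is a constant, and $\sigma\in L^2$ is adapted to $W$. The functions $b_0,f_0,\sigma_0$ are $\mathbb F^0$-progressively measurable and $h_2$ is $\mathcal F^0_T$-measurable. These four are uniformly Lipschitz and square integrable at the origin.
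\item[\textbf{(A2)}] Either $f_1\ge0$, $h_1\ge0$ and $b_2\le0$ on $[0,T]$, or all three inequalities are reversed.
\end{itemize}
The averaged coefficients are
\[
\bar b=b_1x+b_2y+b_0,\qquad\bar\sigma=\sigma_1x+\sigma_2y+\sigma_0,\qquad\bar f=f_1x+f_2y+f_0,\qquad\bar h=h_1x+h_2 .
\]
Let $K\ge1$ be a Lipschitz constant for them, as large as needed. We replace \cite[(A3)]{HL} by the following conditions.
\begin{itemize}
\item[\textbf{(H1)}] $\bar b(t,x,\cdot)$ is nonincreasing.
\item[\textbf{(H2)}] $|\bar b(t,x,y)-\bar b(t,x,y')|\,|y-y'|\le K|\bar\sigma(t,x,y)-\bar\sigma(t,x,y')|^2$.
\item[\textbf{(H3)}] For every $\varepsilon>0$ there is a constant $K_\varepsilon\ge0$ such that, for $x\ge x'$, both $\bar h(x)-\bar h(x')$ and $\bar f(t,x,y)-\bar f(t,x',y)$ are at least $-\varepsilon(x-x')-K_\varepsilon$.
\end{itemize}

\begin{Theorem}\label{main}
Under (A1), (A2) and (H1)--(H3), the systems \eqref{avg} and \eqref{cmf} have unique solutions for every $T$, every $x\in\R$ and every square integrable $\mathcal F_0$-measurable $\xi$. There is a constant $C$ such that the solutions for any two initial conditions satisfy
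\begin{equation}\label{mainest}
\bar Y^1_t-\bar Y^2_t\le C\big[(\bar X^1_t-\bar X^2_t)^++\omega\big((\bar X^1_t-\bar X^2_t)^-\big)\big],\qquad t\in[0,T].
\end{equation}
In particular $|\bar Y^1_t-\bar Y^2_t|\le C\omega(|\bar X^1_t-\bar X^2_t|)$.
\end{Theorem}

The plan is to prove \eqref{mainest} for approximate solutions of \eqref{avg}, up to a small error. This gives uniqueness, and it also shows that a suitable approximation scheme converges. The modulus we propagate is built from
\[
\phi(s):=1-e^{-s}+s\int_s^\infty\frac{e^{-u}}u\,du,\qquad\text{so that}\qquad \phi'(s)=\int_s^\infty\frac{e^{-u}}u\,du,\quad\phi''(s)=-\frac{e^{-s}}s .
\]
It is increasing and concave, with $\phi(0)=0$ and $\phi'(0+)=\infty$. For $s>0$,
\begin{equation}\label{phi}
\tfrac12(s\wedge1)\le\phi\le1,\qquad \phi'\le\log(1+1/s),\qquad s\phi'\le\phi\le s(1+\phi'),\qquad s^2|\phi''|\le\phi,\qquad\phi'\le\phi|\phi''|.
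\end{equation}
The bound on $\phi'$ follows from $e^{-u}\le1/(1+u)$. The last inequality follows from $\phi|\phi''|=(1-e^{-s})e^{-s}/s+e^{-s}\phi'$ and $e^{-s}/s\ge\phi'$. The others are immediate. In particular $\phi\le2\omega$.

Set
\[
\lambda=5K^2,\qquad\varepsilon_*=e^{-\lambda T},\qquad M_t=(8K+2K_{\varepsilon_*})e^{\lambda(T-t)},\qquad\kappa=\varepsilon_*/M_T,
\]
so that $M_t\ge8K$ and $\kappa M_t\le1$. Define
\[
\psi^0(t,r):=M_t\big(r^++\phi(r^-)+\kappa r^-\big).
\]
We have $\min\{Ks,\varepsilon_*s+K_{\varepsilon_*}\}\le\varepsilon_*s+(K+K_{\varepsilon_*})(s\wedge1)$. So (H3), the Lipschitz property and \eqref{phi} give, for all $x,x',y$,
\begin{equation}\label{data}
\bar h(x)-\bar h(x')\le\psi^0(T,x-x'),\qquad\bar f(t,x,y)-\bar f(t,x',y)\le\psi^0(t,x-x').
\end{equation}

Let $\Theta$ be the set of $\theta=(\alpha,\beta,\eta,a)\in\R\times\R\times\R^d\times\R^d$ with $|\alpha|,|\eta|,|a|\le K$ and $0\le\beta\le K\min\{1,|a|^2\}$. These numbers will be difference quotients of $\bar b$ and $\bar\sigma$. Put
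\[
\mathcal L^\theta\psi:=(\alpha r-\beta\psi)\,\partial_r\psi+\tfrac12|\eta r+a\psi|^2\,\partial_{rr}\psi .
\]
The function $\psi^0$ has a convex corner at $r=0$, with infinite slope on the left. The next lemma smooths this corner.

\begin{lemma}\label{barrier}
There are smooth functions $\psi^j\ge\psi^0$ on $[0,T]\times\R$, $j\ge1$, converging uniformly to $\psi^0$, such that
\begin{equation}\label{super}
\partial_t\psi^j+\mathcal L^\theta\psi^j+(K+1)\psi^j\le0\qquad\text{for all }\theta\in\Theta .
\end{equation}
For each $j$, the functions $\partial_t\psi^j/(1+|r|)$, $\partial_r\psi^j$ and $(1+|r|)\partial_{rr}\psi^j$ are bounded.
\end{lemma}

\begin{proof}
In this proof $C$ depends only on $K$ and $M_0$, and $M=M_t$. For $\Lambda>0$ to be chosen, let
\begin{gather*}
\ell=je^{\Lambda t}\ge1,\qquad\varrho=e^{-\ell},\qquad\delta=\varrho/\ell,\qquad z=\frac{\varrho-r}\delta,\qquad S=\delta+\delta\log(1+e^z),\\
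\Psi=r+S+\phi(S)+\kappa S+\varrho,\qquad\psi=\psi^j=M\Psi .
\end{gather*}
We have $(\varrho-r)^++\delta\le S\le(\varrho-r)^++2\delta$. Hence $S\ge r^-$ and $\Psi\ge r^++\phi(S)+\kappa S$, which gives $\psi\ge\psi^0$. The same bounds give the uniform convergence as $j\to\infty$.

Put $\pi=e^z/(1+e^z)$, $q=1+\kappa+\phi'(S)$ and $\mathcal E=\ell\varrho(1+\pi q)$. Since $S\ge\delta$ and $1+\ell e^\ell\le e^{2\ell}$, \eqref{phi} gives
\begin{equation}\label{qbound}
q\le4\ell,\qquad\phi(S)+\kappa S\le qS\le4\varrho(z^++2).
\end{equation}
As a function of $(\varrho,\delta,r)$, $S$ satisfies $\partial_\varrho S=-\partial_rS=\pi$ and $\partial_\delta S=1+\log(1+e^z)-z\pi\in[1,2]$. Also $\dot\varrho=-\Lambda\ell\varrho$ and $\dot\delta<0$. Therefore
\begin{equation}\label{derivs}
\partial_t\psi\le-\lambda\psi-\Lambda\mathcal E,\qquad\partial_r\Psi=1-\pi q,\qquad\partial_{rr}\Psi=\frac{q\pi(1-\pi)}\delta+\pi^2\phi''(S).
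\end{equation}
The boundedness claims follow, because $\partial_{rr}\Psi$ decays exponentially as $r\to\pm\infty$. We shall prove that
\begin{equation}\label{goal}
\mathcal L^\theta\psi\le(2K+\tfrac12K^2)\psi+C\mathcal E .
\end{equation}
As $3K+1+\frac12K^2\le\lambda$, the choice $\Lambda=C$ then gives \eqref{super}.

\textbf{Case 1: $r\ge\varrho$.} By \eqref{qbound}, $r\le\Psi\le12r$. Moreover
\[
(r/\varrho)^2\,\pi q\le C(1+\pi q).
\]
This is clear for $r\le2\varrho$. For $r>2\varrho$ we have $|z|\ge\ell$, so $q\le4|z|$, $r/\varrho\le1+|z|$ and $\pi\le e^{-|z|}$. Using $\beta\ge0$ and $\phi''\le0$, we obtain
\[
\mathcal L^\theta\psi\le KMr+Cr\pi q+Cr^2\pi q/\delta\le K\psi+C\mathcal E .
\]

\textbf{Case 2: $r<\varrho$.} Now $z>0$, $\pi\ge\frac12$ and $1-\pi\le e^{-z}$. We also have $|r|\le\max\{S,\varrho\}$ and, by \eqref{qbound}, $|r|+\Psi\le C\varrho(1+z)$. The first term of $\partial_{rr}\Psi$ therefore contributes to $\mathcal L^\theta\psi$ at most
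\[
C\varrho^2(1+z)^2e^{-z}\pi q/\delta\le C\mathcal E .
\]
Write $\partial_r\Psi=(1-\pi)-\pi(\phi'+\kappa)$, with $\phi$ and its derivatives evaluated at $S$. From $S(\phi'+\kappa)\le\Psi$ and $\kappa M\le1$ we get
\begin{align}
\alpha r\,\partial_r\psi&\le KM\big(C\varrho+S(\phi'+\kappa)+\varrho\pi q\big)\le K\psi+C\mathcal E,\notag\\
-\beta\psi\,\partial_r\psi&\le\beta\psi M\pi(\phi'+\kappa)\le K|a|^2M\psi\pi\phi'+K\psi.\label{bad}
\end{align}
Since $|\eta r+a\psi|^2\ge\frac12|a|^2\psi^2-K^2r^2$, the second term of $\partial_{rr}\Psi$ contributes at most
\[
-\tfrac14|a|^2M\psi^2\pi^2|\phi''|+\tfrac12K^2Mr^2|\phi''| .
\]
Here $r^2|\phi''|\le S^2|\phi''|+\varrho^2/\delta\le\Psi+\mathcal E$. Furthermore $\psi\pi|\phi''|\ge\frac12M\phi|\phi''|\ge4K\phi'$ by \eqref{phi}. So this contribution is at most
\[
-K|a|^2M\psi\pi\phi'+\tfrac12K^2\psi+C\mathcal E .
\]
Its first term cancels the first term on the right of \eqref{bad}, and \eqref{goal} follows.
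\end{proof}

For $\zeta\ge0$, a \emph{$\zeta$-solution} on $[t_0,t_1]\subset[0,T]$ is an $\mathbb F^0$-adapted triple $(X,Y,Z)\in S^2\times S^2\times L^2$ such that
\[
dX_t=\bar b(t,X_t,Y_t+J_t)dt+\bar\sigma(t,X_t,Y_t+J_t)dW^0_t,\qquad dY_t=-\bar f(t,X_t,Y_t+J_t)dt+Z_tdW^0_t
\]
for some progressively measurable $J$ with $|J|\le\zeta$. No boundary conditions are imposed.

\begin{lemma}\label{twopoint}
For every $\varepsilon\in(0,1]$ there is $\zeta\in(0,\varepsilon/2]$ with the following property. Let $r=X-X'$ and $v=Y-Y'$ be the differences of two $\zeta$-solutions on $[t_0,t_1]$. If $\pm v_{t_1}\le\psi^0(t_1,\pm r_{t_1})+2\zeta$ for both signs, then $\pm v_t\le\psi^0(t,\pm r_t)+\varepsilon$ on $[t_0,t_1]$.
\end{lemma}

\begin{proof}
Let $\alpha,\eta$ be the difference quotients of $\bar b,\bar\sigma$ between $(X,Y)$ and $(X',Y)$. Let $-\beta,a$ be those between $(X',Y)$ and $(X',Y')$. By (H1) and (H2), $\theta_t=(\alpha,\beta,\eta,a)_t\in\Theta$. Then
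\begin{equation}\label{diff}
dr=(\alpha r-\beta v+e^1)dt+(\eta r+av+e^2)dW^0,\qquad dv=-\varphi\,dt+(Z-Z')dW^0,
\end{equation}
where $|e^1|,|e^2|\le2K\zeta$ and $|\varphi|\le K(1+|r|+|v|)$. By \eqref{data}, also $\varphi\le\psi^0(t,r)+K|v|+2K\zeta$.

\textbf{Step 1:} a rough bound. Put $L=M_0+1$, so that $\psi^0(t,r)+1\le L(1+|r|)$. Suppose that $|v_s|\le L(1+|r_s|)$ at some time $s$. Let $t\ge t_0$ with $0\le s-t\le\tau\le1$, let $A\in\mathcal F^0_t$, and put
\[
\mathcal R=\sup_{t\le u\le s}\E[1_A(1+r_u^2)],\qquad\mathcal V=\sup_{t\le u\le s}\E[1_Av_u^2].
\]
From \eqref{diff} we get $\mathcal R\le3\E[1_A(1+r_t^2)]+C\tau(\mathcal R+\mathcal V)$ and $\mathcal V\le C\mathcal R+C\tau\mathcal V$, with $C=C(K,L)$. As $A$ is arbitrary, there are $\tau>0$ and $L'\ge L$, depending only on $K$ and $L$, such that $|v_t|\le L'(1+|r_t|)$ for all such $t$.

\textbf{Step 2:} comparison. Fix $j$ with $\psi^j\le\psi^0+\varepsilon/2$. Suppose that $|v|\le L'(1+|r|)$ on $[s,t_1]$. By It\^o's formula, the drift of $w_t=v_t-\psi^j(t,r_t)$ is
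\[
-\varphi-\partial_t\psi^j-(\alpha r-\beta v+e^1)\partial_r\psi^j-\tfrac12|\eta r+av+e^2|^2\partial_{rr}\psi^j .
\]
We have $\varphi\le(K+1)\psi^j+K|w|+2K\zeta$. Replacing $v$ by $\psi^j$ and $e^1,e^2$ by $0$ in the last two terms changes them by at most
\[
C(|w|+\zeta)\big(|\partial_r\psi^j|+(1+|r|)|\partial_{rr}\psi^j|\big).
\]
By Lemma \ref{barrier}, the drift of $w$ is therefore at least $-C_j(|w|+\zeta)$, where $C_j$ does not depend on $s$, $\zeta$ or the two solutions. The drift and the martingale integrand of $w$ are in $L^2$, and $w_{t_1}\le2\zeta$. The comparison theorem for Lipschitz BSDEs gives $w\le3\zeta e^{C_jT}$ on $[s,t_1]$. Choose $\zeta$ so that this is at most $\varepsilon/2$. Exchanging the two solutions, we obtain both asserted inequalities on $[s,t_1]$.

In particular $|v_s|\le L(1+|r_s|)$, and Step 1 extends the rough bound to the left by $\tau$. Starting from $s=t_1$, we reach $t_0$ in finitely many steps.
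\end{proof}

\begin{lemma}\label{yw}
Let $r\in S^2$ be a real It\^o process with $r_0=0$, whose drift and volatility are bounded in norm by $C_0(\omega(|r_t|)+\varepsilon)$, where $\varepsilon\in(0,1]$. Then $\sup_t\E[\omega(|r_t|)^2]$ is bounded by a quantity that depends only on $C_0,T,\varepsilon$ and tends to $0$ with $\varepsilon$.
\end{lemma}

\begin{proof}
The coefficients have linear growth, so $\sup_t\E|r_t|^4\le C$. Apply It\^o's formula to $(r^2+\varepsilon^2)^{1/2}$, whose second derivative is $\varepsilon^2(r^2+\varepsilon^2)^{-3/2}$. Since $\omega(s)^2\le C(s^{3/2}+s^2)$, the second order term is at most $C\sqrt\varepsilon$. By Jensen's inequality,
\[
\E|r_t|\le C\sqrt\varepsilon+C_0\int_0^t\omega(\E|r_s|)\,ds .
\]
As $\int_0^1ds/\omega(s)=\infty$, Bihari's inequality gives a bound for $\sup_t\E|r_t|$ that tends to $0$ with $\varepsilon$. Interpolation with the fourth moment completes the proof.
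\end{proof}

We can now prove the main theorem.

\medskip
\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Step 1:} convergence and uniqueness for \eqref{avg}. Let $(X^n,Y^n,Z^n)$ be $\zeta_n$-solutions on $[0,T]$ with
\begin{equation}\label{approx}
X^n_0=x,\qquad|Y^n_T-\bar h(X^n_T)|\le\zeta_n,\qquad\zeta_n\to0 .
\end{equation}
Fix $\varepsilon\in(0,1]$. By \eqref{data} and Lemma \ref{twopoint}, the differences of any two terms of large index satisfy $|v|\le C\omega(|r|)+\varepsilon$, with $C$ independent of $\varepsilon$. By \eqref{diff} and Lemma \ref{yw}, $(X^n,Y^n)$ is Cauchy for the norm $\sup_t(\E|\cdot|^2)^{1/2}$. The equations then show that $(X^n,Y^n,Z^n)$ is Cauchy in $S^2\times S^2\times L^2$ and that the limit solves \eqref{avg}. A sequence alternating between two exact solutions satisfies \eqref{approx}, so the solution is unique.

\textbf{Step 2:} existence for \eqref{avg}. We use the classical short-time theorem \cite{An,Del,FI} in the following form. There is $c=c(K)>0$ with this property. Let $t_1-t_0\le c/(1+L^2)$, and let $u$ be an $\mathcal F^0_{t_1}$-measurable $L$-Lipschitz function with $u(0)$ square integrable. Then the equations in \eqref{avg} on $[t_0,t_1]$, with terminal condition $u(X_{t_1})$, have a unique solution for each square integrable initial value. Moreover $Y_{t_0}=\hat u(X_{t_0})$ for an $\mathcal F^0_{t_0}$-measurable Lipschitz function $\hat u$ with $\hat u(0)$ square integrable. (The dependence on $L$ comes from the Picard map $Y\mapsto X\mapsto Y$, which multiplies $\sup_t\E|Y_t-Y'_t|^2$ by at most $C(K)(1+L^2)(t_1-t_0)$.)

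Let $t_i=iT/n$ and $L=n^{1/3}$, with $n$ so large that $L\ge2M_0$ and $T/n\le c/(1+L^2)$. Starting from $u_n=\bar h$, we construct $L$-Lipschitz $\mathcal F^0_{t_i}$-measurable functions $u_i$ with
\begin{equation}\label{ind}
u_i(x)-u_i(x')\le\psi^0(t_i,x-x')\qquad\text{for all }x,x' .
\end{equation}
Given $u_{i+1}$, the short-time theorem on $[t_i,t_{i+1}]$ gives a function $\hat u_i$. Lemma \ref{twopoint} applies to exact solutions for every $\varepsilon$, so $\hat u_i$ satisfies \eqref{ind}. Put
\[
u_i(x)=\inf_{s\in\R}\{\hat u_i(x+s)+L|s|\}.
\]
Since $\hat u_i(x)-\hat u_i(x+s)\le M_0(|s|+\phi(|s|))$, we have
\[
0\le\hat u_i-u_i\le M_0\sup_{s\ge0}\Big\{\phi(s)-\frac{Ls}{2M_0}\Big\}\le\frac{M_0}{e^{L/(2M_0)}-1}.
\]
For the last inequality, the supremum is attained where $\phi'(s)=L/(2M_0)$ and equals $1-e^{-s}\le s$ there, and \eqref{phi} bounds this $s$. The function $u_i$ is $L$-Lipschitz. It inherits \eqref{ind}, being an infimum of functions that satisfy it.

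Now start from $x$ and solve successively on each $[t_i,t_{i+1}]$ with terminal function $u_{i+1}$. The resulting backward component jumps by $(\hat u_i-u_i)(X_{t_i})$ at $t_i$, for $0<i<n$. Let $J_t$ be the sum of the jumps up to time $t$, and subtract it from that component. This gives a $\zeta_n$-solution satisfying \eqref{approx}, with $\zeta_n=nM_0/(e^{L/(2M_0)}-1)\to0$. Step 1 yields a solution.

\textbf{Step 3:} the system \eqref{cmf}. The conditional means of any solution solve \eqref{avg} with $x=\E[\xi]$, so they are determined. Insert the solution of \eqref{avg} in $b_0,f_0,\sigma_0,h_2$. Under (A1) and (A2), the linear FBSDE obtained by freezing these arguments has a unique solution \cite[Lemma 3.3]{HL}. The differences between its conditional means and the inserted processes solve the homogeneous linear system with initial value $0$. They vanish by the same lemma. This proves existence and uniqueness for \eqref{cmf}. Finally, \eqref{mainest} follows from \eqref{data} and Lemma \ref{twopoint} as $\varepsilon\to0$.
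\end{proof}

\subsection{The singularity of the associated master equation}

Let $\gamma\ne0$ and $H(x)=-x-g(x)$, with $g$ as in \eqref{example}. Then $H(0)=0$ and $H'(0)=1/T_*>0$. As $g$ is bounded, $H$ has a smallest positive zero $x_1$. By Theorem \ref{main}, applied to $(X,Y)=(\nu,-\mu)$, the system
\begin{equation}\label{model}
d\nu_t=\mu_t(dt+\gamma\,dW^0_t),\qquad\nu_0=x,\qquad\mu_t=\E_t[H(\nu_T)]
\end{equation}
has a unique solution. Write $m(x)=\mu_0$ and
\[
\mathcal N\chi:=\partial_t\chi+\chi\,\partial_x\chi+\tfrac12\gamma^2\chi^2\partial_{xx}\chi .
\]

\begin{Theorem}\label{profile}
If $T>T_*$, then $m(x)/(x\log(1/x))\to2/\gamma^2$ as $x\downarrow0$. Moreover, no $\chi\in C^{1,2}([0,T]\times[0,x_1])$ satisfies $\mathcal N\chi=0$ and $\chi(T,\cdot)=H$.
\end{Theorem}

\begin{proof}
\textbf{Comparison:} The constant pairs $(0,0)$ and $(x_1,0)$ solve \eqref{model} for $x=0$ and $x=x_1$. So \eqref{mainest} gives $|\mu_t|\le C\omega(|\nu_t|\wedge|\nu_t-x_1|)$. Let $x\in[0,x_1]$, and let $\tau$ be the hitting time of $\{0,x_1\}$ by $\nu$. Lemma \ref{yw} applies to $\nu_t-\nu_{t\wedge\tau}$ for every $\varepsilon$, so this process vanishes. Hence $\nu$ stays in $[0,x_1]$ and $\mu$ is bounded.

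Let $\chi$ be continuous on $[0,T]\times[0,x_1]$ and $C^{1,2}$ on each of finitely many closed time intervals covering $[0,T]$. The drift of $w_t=\mu_t-\chi(t,\nu_t)$ differs from $-\mathcal N\chi$ by at most $C|w_t|$. By BSDE comparison,
\begin{equation}\label{comp}
\mathcal N\chi\le0\ \text{ and }\ \chi(T,\cdot)\ge H\quad\Longrightarrow\quad m\le\chi(0,\cdot)\ \text{ on }[0,x_1],
\end{equation}
and the same holds with all three inequalities reversed. A classical solution would thus satisfy $\chi(0,\cdot)=m$. As $m(0)=0$, the second claim follows from the first.

\textbf{Upper bound:} Put $c_*=2/\gamma^2$ and $\chi=c_*R\,\phi((x+\varepsilon)/R)$, with $\varepsilon>0$. By \eqref{phi}, $\mathcal N\chi=c_*\chi(\phi'+\phi\phi'')\le0$. Also $\chi\ge c_*x\phi'(x_1/R)\ge H$ on $[0,x_1]$, for a large $R$ independent of $\varepsilon$. Letting $\varepsilon\to0$ in \eqref{comp}, we find
\[
m(x)\le c_*R\,\phi(x/R)\le c_*x\big(1+\log(1+R/x)\big).
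\]

\textbf{Lower bound:} Fix $\varepsilon\in(0,1)$ and put $c=(1-\varepsilon)c_*$ and $s=T-t$. For a positive function $P=P(s)$ and constants $R,\Lambda>0$, let
\[
\chi=xL,\qquad L=-c\log\big(e^{-P/c}+Re^{\Lambda s}x\big),\qquad\vartheta=\frac{Re^{\Lambda s}x}{e^{-P/c}+Re^{\Lambda s}x}\in[0,1).
\]
Then $L=P+c\log(1-\vartheta)$, $\partial_x\chi=L-c\vartheta$, $x\partial_{xx}\chi=-c\vartheta(2-\vartheta)$ and $\partial_sL=(1-\vartheta)P'-c\Lambda\vartheta$. Hence $\mathcal N\chi=x(c\Lambda\vartheta+D)$, where
\[
D=\big[\varepsilon+(1-\varepsilon)(1-\vartheta)^2\big]L^2-c\vartheta L-(1-\vartheta)P' .
\]
Given $\bar P>0$, we claim that $D\ge-C\vartheta$, with $C=C(c,\varepsilon,\bar P)$, in each of two cases.
\begin{itemize}
\item[(a)] $P\le\bar P$ and $P'=P^2$. Then $D$ is a smooth function of $(P,\vartheta)\in[0,\bar P]\times[0,\frac12]$ that vanishes at $\vartheta=0$. For $\vartheta\ge\frac12$ we have $D\ge-c^2/(4\varepsilon)-\bar P^2$.
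\item[(b)] $0\le P'\le\varepsilon P^2/4$. Put $z=-\log(1-\vartheta)$. Since $z^2\le e^z-1$, we have
$(1-\vartheta)P^2\le2L^2+2c^2z^2e^{-z}\le2L^2+2c^2\vartheta$.
Also $c\vartheta L\le\varepsilon L^2/2+c^2\vartheta/(2\varepsilon)$. Together these give the claim.
\end{itemize}

Choose $P_0\in(1/T,1/T_*)$, and then $\bar P>P_0$ with $1/P_0+4/(\varepsilon\bar P)<T$. Take $\Lambda=C/c$. Choose $R$ so that $H(x)\ge P_0x$ on $[0,1/R]$. For $n>\bar P$, let $P$ start from $P_0$ and follow $P'=P^2$ until it reaches $\bar P$. Let it then follow $P'=\varepsilon P^2/4$ until it reaches $n$, and stay constant afterwards. The first two phases last less than $1/P_0$ and $4/(\varepsilon\bar P)$, so $P(T)=n$.

By the claim, $\mathcal N\chi\ge0$. Moreover $\chi(T,x)\le x\min\{P_0,-c\log(Rx)\}\le H(x)$ on $(0,x_1]$. The reversed form of \eqref{comp} gives, as $n\to\infty$,
\[
m(x)\ge(1-\varepsilon)c_*\,x\log\frac{1}{Re^{\Lambda T}x}.
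\]
Since $\varepsilon$ is arbitrary, the limit follows.
\end{proof}

\subsection{Sharpness of the assumptions}

In the following examples $\bar f=0$, $\sigma=0$ and the linear coefficients in \eqref{cmf} vanish. So (A2) holds and, for a constant $\xi=x$, \eqref{cmf} reduces to \eqref{avg}.

\begin{Theorem}\label{counter}
In each of the cases (i)--(iii) there are random coefficients satisfying (A1), with $\bar f=0$ and $\bar h$ bounded, for which \eqref{avg} with $T=2$ and $x=0$ has two different solutions.
\begin{itemize}
\item[(i)] $Y$ is scalar, (H1) holds, and for a prescribed $p\in(0,2)$,
\[
\Big|\frac{\bar b(t,x,y)-\bar b(t,x,y')}{y-y'}\Big|\le K\Big|\frac{\bar\sigma(t,x,y)-\bar\sigma(t,x,y')}{y-y'}\Big|^p .
\]
\item[(ii)] $Y$ is scalar and (H2) holds.
\item[(iii)] $Y$ takes values in $\R^2$, $d=2$, $\bar b$ is nonincreasing in each component of $y$, and (H2) holds.
\end{itemize}
Furthermore, for $\bar b=-y$, $\bar\sigma=y$, $\bar f=0$ and $\bar h=-x/T$, conditions (H1) and (H2) hold, and \eqref{avg} has no solution from any $x\ne0$.
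\end{Theorem}

One of the two solutions will be zero. We build the other in two stages, using a single coordinate of $W^0$, and then read off the coefficients. For $k\in[1,\frac43]$ let
\[
\Xi_k(y)=\int_0^y\big(\log(1/u)\big)^{-k}du .
\]
This is an increasing bijection from $[0,1)$ onto $[0,\infty)$. Let $\Gamma_k$ be its inverse. On every bounded interval there is $c>0$ such that
\begin{equation}\label{Gamma}
\Gamma_k(x)\ge c\,x\log^k(e+1/x).
\end{equation}
Indeed, $y=\Gamma_k(x)$ satisfies $y\ge x\log^k(1/y)$, and either $y\ge\sqrt x$ or $\log(1/y)\ge\frac12\log(1/x)$. This proves \eqref{Gamma} for small $x$, and continuity gives the rest.

The first lemma shows that a Lipschitz terminal condition at time $2$ can produce the profile $\Gamma_k$ at time $1$.

\begin{lemma}\label{stage2}
Let $k\in[1,\frac43]$ and $p=4/k-2$. Let $\mathsf x_1>0$ be bounded and $\mathcal F^0_1$-measurable. On $[1,2]$ there are a martingale $\mathsf y$ with values in $[0,1]$ and a process $\mathsf x$ starting from $\mathsf x_1$ such that
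\[
\mathsf y_1=\Gamma_k(\mathsf x_1),\qquad d\mathsf x_t=\mathsf y_t(\beta_tdt+a_tdW^0_t),\qquad\mathsf y_2\le\mathsf x_2\wedge1,
\]
where $a_t=\sqrt{t-1}$ and $0\le\beta_t\le3a_t^p$.
\end{lemma}

\begin{proof}
Write $\tau=t-1$ and $s=\log(1/\mathsf y_t)$. Solve
\[
d\mathsf y_t=\frac{\sqrt\tau\,\mathsf y_t}{s^{-k}+\tau^2}\,dW^0_t,\qquad\mathsf y_1=\Gamma_k(\mathsf x_1),
\]
and stop $\mathsf y$ if it leaves $(0,1)$. The coefficient is bounded and locally Lipschitz on $(0,1)$. Put $\mathsf x_t=\Xi_k(\mathsf y_t)+\tau^2\mathsf y_t$. Before the exit time, It\^o's formula gives the stated equation with
\[
\beta_t=2\tau+\frac k2\,\frac{\tau s^{k-1}}{(1+\tau^2s^k)^2}\le2\tau+\frac k2\tau^{2/k-1}\le3\tau^{p/2}.
\]
Here we used $s^{k-1}=(\tau^2s^k)^{1-1/k}\tau^{2/k-2}$. Thus $\mathsf x$ has bounded coefficients and stays finite, so $\mathsf y$ does not reach $1$. If $\mathsf y$ reaches $0$, both processes stay at $0$ and we put $\beta=0$. Finally $\mathsf x_2=\Xi_k(\mathsf y_2)+\mathsf y_2\ge\mathsf y_2$.
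\end{proof}

The second lemma shows that a solution can leave the origin if the profile is $x\log^k(1/x)$ on one side with $k>1$, or on both sides with $k=1$.

\begin{lemma}\label{stage1}
Consider either of the following functions.
\begin{itemize}
\item[(a)] $\Gamma(x)=\Gamma_k(x^+)+x^-$, with $k\in(1,\frac43]$.
\item[(b)] $\Gamma(x)=\Gamma_1(|x|)$.
\end{itemize}
On $[0,1]$ there are a bounded martingale $X$ and a bounded process $a$ such that
\[
X_0=0,\qquad X_1\ne0\ \text{a.s.},\qquad dX_t=a_tV_t\,dW^0_t,\qquad\text{where }V_t=\E_t[\Gamma(X_1)]>0 .
\]
\end{lemma}

\begin{proof}
In each case we construct a stopping time $\tau<1$ and a process $X$ with $X_0=0$ and $dX=\varsigma\,dW^0$ on $[0,\tau]$. They will have three properties: $X$ is bounded and $X_\tau\ne0$; $\varsigma_{t\wedge\tau}$ is a positive bounded submartingale; and $\varsigma_\tau\le C\Gamma(X_\tau)$. We then stop $X$ at $\tau$. For $t<\tau$ we get $\varsigma_t\le\E_t[\varsigma_\tau]\le CV_t$, so $a_t=1_{\{t<\tau\}}\varsigma_t/V_t$ is as required.

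(a) Let $L_t=(1-t)^{-k/(k-1)}$, so that $\int_0^tL_sds=(k-1)(L_t^{1/k}-1)$. For $t<1$ define
\[
dU=LU\,dW^0,\qquad dN=-N\,dW^0,\qquad U_0=N_0=1,\qquad X=U-N,\qquad\varsigma=LU+N .
\]
Let $\tau$ be the first time at which $U_t/N_t$ leaves $(1/(2L_t),2)$. As $t\uparrow1$ we have $\log U_t\sim-\frac12\int_0^tL_s^2ds$ almost surely. So $L_tU_t\to0$ while $N_t\to N_1>0$, and $\tau<1$.

The process $D=\log(U/N)$ satisfies $dD=(L+1)dW^0-\frac12(L^2-1)dt$. Integration by parts gives
\[
\log\frac1{N_t}=W^0_t+\frac t2=\frac12\int_0^tL_sds+\frac{D_t}{L_t+1}+\int_0^t\frac{D_s\,dL_s}{(L_s+1)^2}.
\]
On $[0,\tau]$ we have $|D|\le\log(2L)$, so the last two terms are bounded by an absolute constant. Hence $N_t\le C\exp(-\frac{k-1}2L_t^{1/k})$ there. It follows that $X$ and $\varsigma\le3LN$ are bounded, and that $L\le C\log^k(e+1/N)$. Since $L$ is increasing, $\varsigma_{t\wedge\tau}$ is a submartingale.

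If $U_\tau=2N_\tau$, then $X_\tau=N_\tau$, and \eqref{Gamma} gives $\varsigma_\tau\le3L_\tau X_\tau\le C\Gamma_k(X_\tau)$. Otherwise $L_\tau U_\tau=N_\tau/2$, so $X_\tau\le-N_\tau/2$ and $\varsigma_\tau=\frac32N_\tau\le3X_\tau^-$.

(b) Let $L_t=1/(1-t)$ and $I_t=\int_0^tL_s\,dW^0_s$, so that $\langle I\rangle_t=L_t-1$. Put
\[
X=e^{-L/2}\sinh I,\qquad\varsigma=Le^{-L/2}\cosh I,\qquad\tau=\inf\{t:|I_t|=1\}<1 .
\]
Then $dX=\varsigma\,dW^0$, and both processes are bounded on $[0,\tau]$. The process $\varsigma$ is an increasing function times a positive martingale there. Finally $|X_\tau|=e^{-L_\tau/2}\sinh1$, so
\[
\varsigma_\tau=(\coth1)\,L_\tau|X_\tau|\le C|X_\tau|\log(e+1/|X_\tau|)\le C\Gamma_1(|X_\tau|).
\]
This completes the construction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{counter}]
(i) The difference quotients are bounded, so it suffices to treat $p\in[1,2)$. Put $k=4/(2+p)\in(1,\frac43]$. On $[0,1]$ take $(X,V,a)$ from Lemma \ref{stage1}(a), and put $\beta=0$. On $\{X_1>0\}$, continue on $[1,2]$ by $(X,V)=(\mathsf x,\mathsf y)$ from Lemma \ref{stage2}, with $\mathsf x_1=|X_1|$. On $\{X_1<0\}$, keep $(X,V)$ constant and put $a=\beta=0$. Then $V$ is a bounded martingale on $[0,2]$, $X\in S^2$, and
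\begin{equation}\label{nonzero}
dX=V(\beta\,dt+a\,dW^0),\qquad X_0=0,\qquad V_0>0,\qquad0\le V_2\le C(|X_2|\wedge1).
\end{equation}
The processes $a,\beta$ are bounded and $0\le\beta\le3|a|^p$. Define
\[
\bar b(t,x,y)=-\beta_ty,\qquad\bar\sigma(t,x,y)=-a_ty,\qquad\bar h(x)=-\frac{V_2}{|X_2|\wedge1}\,(|x|\wedge1).
\]
These coefficients have the required properties, and both $(0,0)$ and $(X,-V)$ solve \eqref{avg}.

(ii) Use Lemma \ref{stage1}(b), and then Lemma \ref{stage2} with $k=1$, $p=2$ and $\mathsf x_1=|X_1|$. On $[1,2]$ put $(X,V)=(\operatorname{sgn}(X_1)\mathsf x,\mathsf y)$, and multiply $\beta$ and $a$ by $\operatorname{sgn}(X_1)$. Then \eqref{nonzero} holds with $|\beta|\le3a^2$. Define the coefficients as in (i).

(iii) Take the processes of (ii), driven by the first coordinate of $W^0$, and put
\[
Y^1_t=-\E_t[V_21_{\{X_1>0\}}],\qquad Y^2_t=\E_t[V_21_{\{X_1<0\}}],\qquad\bar h^i(x)=\frac{Y^i_2}{|X_2|\wedge1}\,(|x|\wedge1).
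\]
Let $\bar b=-|\beta_t|(y^1+y^2)$ and
\[
\bar\sigma=\begin{cases}a_t\,(y^2-y^1,\,0),&t\le1,\\-|a_t|\,(y^1,y^2),&t>1,\ X_1>0,\\-|a_t|\,(y^2,y^1),&t>1,\ X_1<0.\end{cases}
\]
Condition (H2) holds because $\beta=0$ on $[0,1]$ and $|\beta|\le3a^2$ afterwards. We have $V=Y^2-Y^1$. For $t>1$, $Y^2_t=0$ on $\{X_1>0\}$ and $Y^1_t=0$ on $\{X_1<0\}$. So $(X,Y^1,Y^2)$ is a solution by \eqref{nonzero}, and zero is another.

For the last claim, any solution would satisfy $\E[X_T]=x-TY_0$ and $Y_0=-\E[X_T]/T$. This forces $x=0$.
\end{proof}

\begin{remark}
Theorem \ref{main} complements \cite[Theorem 3.1]{HL} and does not contain it, since that theorem needs no condition like (H2) and allows a vector-valued $Y$. The examples (i)--(iii) of Theorem \ref{counter} use random coefficients. They do not determine the best conditions for deterministic coefficients. The lower bound of Theorem \ref{sharp} holds for smooth deterministic data.
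\end{remark}

\end{document}
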